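\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{Counting the Candidate Cutoffs in Skew-Normal ROC Models:
Sharp Root Bounds, Shape Conditions for Uniqueness,
and Partial Extensions to the Skew-$t$ Family}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior cost-optimal cutoff for a continuous biomarker is a point at
which the likelihood ratio equals the cost--prevalence ratio. For two normal
populations this equation is quadratic. For skew-normal populations it is
transcendental, and uniqueness has been obtained by assuming a monotone
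likelihood ratio. We ask how many roots it can have when that assumption is
dropped.

For two distinct skew-normal populations the maximum is four, counting
multiplicity. Four roots occur for every cost--prevalence ratio other than
one, whereas the Youden equation has at most three. We find the exact maximum
for each pair of shape parameters and show that the ROC curve has at most
three inflection points. We also identify all pairs of shapes for which a
bracket, meaning an interval on which the risk starts by falling and ends by
rising, always contains exactly one root. That root is then non-degenerate
and optimal on the bracket.

For distinct skew-$t$ populations with common degrees of freedom, we prove
that the ROC curve meets the interior of the chance line at most twice. If,
in addition, the product of the shapes is not positive, the cutoff equation
has at most three roots. Both bounds are sharp. A skew-$t$ population paired
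with a skew-normal one can give at least six roots.
\end{abstract}

\section{Introduction}

A laboratory that reports a test as positive or negative needs a threshold,
and the best threshold depends on the prevalence of the disease and on the
costs of the two kinds of error. In a parametric analysis it is found by
solving an equation numerically. If that equation has several roots, the
solver may return a threshold that is only locally optimal, or even one that
locally maximises the expected cost. It is therefore useful to know how many
roots there can be, and when there is only one.

Let $f_0$ and $f_1$ be the biomarker densities in the non-diseased and
diseased groups. The equation is $f_1(c)=\rho f_0(c)$, where $\rho$ is the
cost--prevalence ratio, and $\rho=1$ gives the criterion of
\citet{youden}. In the binormal model the log-likelihood ratio is quadratic.
There are thus at most two roots, and the receiver operating characteristic
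(ROC) curve has at most one inflection point, which produces its familiar
hook \citep{metzpan}.

For skewed serological markers, \citet{depaula} replace the normal densities
by skew-normal \citep{azzalini85} or skew-$t$ \citep{azzcap} densities. They
prove uniqueness of the cutoff under a monotone likelihood ratio (MLR)
condition, and asymptotic normality of its estimator when the root is also
non-degenerate. They point out that MLR can fail in these families. In their
computations they check that the derivative of the risk is negative at the
left end of the search interval and positive at the right end. In general,
such a check establishes only that a root exists.

Other work close to ours includes \citet{azzreg}, who study stochastic
orderings of skew-symmetric laws, and \citet{arevalillo}, who study the convex
transform order of \citet{vanzwet} in the skew-normal family.
\citet{arellano} derive the Bayes rule for two extended skew-normal
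populations and then approximate it by a linear rule. For linear combinations
of normal densities, \citet{kalai} bound the number of zeros by removing a
common Gaussian convolution factor, and we borrow that idea. We know of no
earlier determination of the number of roots for skew-normal or skew-$t$
densities. This paper makes three contributions.

\smallskip
First, we solve the counting problem for two skew-normal populations.
Table~\ref{tab} gives the answer for every pair of shape parameters
$(\alpha_0,\alpha_1)$. The ratio $\rho=1$ is exceptional: it is the only one
at which four roots are impossible.

\begin{table}[ht]
\centering
\caption{Exact maxima for two distinct skew-normal densities with given
shapes, taken over all locations and scales. Roots are counted with
multiplicity, and each maximum is attained with simple roots.}
\label{tab}
\small
\begin{tabular}{lccc}
\toprule
Shapes & Roots, $\rho$ free & Roots, $\rho=1$ & ROC inflection points\\
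\midrule
$\alpha_0=\alpha_1$ & 2 & 2 & 1\\
$\alpha_0\ne\alpha_1$, $\alpha_0\alpha_1\le0$ & 3 & 3 & 2\\
$\alpha_0\ne\alpha_1$, $\alpha_0\alpha_1>0$ & 4 & 3 & 3\\
\bottomrule
\end{tabular}
\end{table}

\smallskip
Second, we treat skew-$t$ populations with common degrees of freedom
$\nu>0$, for which the convolution argument is unavailable. We show that
the third derivative of $f^{-2/(\nu+1)}$ has constant sign for every skew-$t$
density $f$. This gives the sharp bound of three roots when
$\alpha_0\alpha_1\le0$. We also show that the skew-$t$ family increases with
its shape parameter in the convex transform order. Hence, for any shapes,
the ROC curve of two distinct such populations meets the interior of the
chance line at most twice.

\smallskip
Third, we determine when the endpoint check alone guarantees a unique,
non-degenerate root. For skew-normal populations it does so for all
locations, scales and costs if and only if $\alpha_0=\alpha_1$ or
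$\alpha_1\le0\le\alpha_0$. For the Youden cutoff the exact condition is
$\alpha_1\le\alpha_0$. The condition $\alpha_1\le0\le\alpha_0$ also suffices
for skew-$t$ populations with common $\nu$.

\smallskip
Sections~\ref{sec:sn} and~\ref{sec:model} collect background and notation.
Section~\ref{sec:roots} counts roots in the skew-normal model, and
Section~\ref{sec:roc} describes its ROC curves. Section~\ref{sec:st} concerns
the skew-$t$ model. Section~\ref{sec:unique} proves the uniqueness criterion,
and Section~\ref{sec:concl} states what remains open.

\section{Skew-normal distributions and Gaussian convolution}
\label{sec:sn}

\subsection{Definition and convolution representation}

Write $\phi$ and $\Phi$ for the standard normal density and distribution
function, and $\gamma_t$ for the $\mathcal N(0,t)$ density. The skew-normal
(SN) density with location $\xi$, scale $\omega>0$ and shape $\alpha$ is
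\[
f(c)=\frac2\omega\,\phi(z)\,\Phi(\alpha z),\qquad z=\frac{c-\xi}{\omega}.
\]
As $\alpha\to\infty$ it converges, at each $c\neq\xi$, to the half-normal
density $2\omega^{-1}\phi(z)\mathbf 1(z>0)$ with origin $\xi$ and scale
$\omega$.

Let $\mathcal E$ be the class of functions
\[
u(c)=e^{q(c)}\,\Phi(\beta c+\tau),
\]
where $q$ is a strictly concave quadratic and $\beta,\tau\in\mathbb R$. We
call $\beta$ the slant. These are the positive multiples of the extended
skew-normal densities \citep[see][]{canale}. An SN density belongs to
$\mathcal E$ and has slant $\alpha/\omega$.

The members of $\mathcal E$ with positive slant are exactly the functions
\begin{equation}\label{eq:conv}
u=\gamma_t*h,\qquad h(y)=e^{\tilde q(y)}\mathbf 1(y>y_*),
\end{equation}
with $t>0$, $y_*\in\mathbb R$ and $\tilde q$ a strictly concave quadratic.
Indeed, $u(c)=\int_0^\infty e^{q(c)}\phi(s-\beta c-\tau)\,ds$. The logarithm
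of the integrand is a strictly concave quadratic in $(c,s)$ with positive
mixed derivative, and completing the square in $c$ gives~\eqref{eq:conv}.
For the converse, complete the square in $y$ in
$\gamma_t(c-y)e^{\tilde q(y)}$. The SN densities with $\alpha>0$ are exactly
the convolutions~\eqref{eq:conv} in which $h$ is a half-normal density
\citep{henze}.

\subsection{Derivatives of $\log\Phi$}

Let $\zeta_j$ be the $j$th derivative of $\log\Phi$. Put $r=\zeta_1$,
$m(x)=x+r(x)$ and $w=-\zeta_2$. Differentiation gives $w=rm$ and
$\zeta_3=wm-r(1-w)$. \citet{sampford} proved that, on all of $\mathbb R$,
\begin{equation}\label{eq:sampford}
0<w<1,\qquad \zeta_3>0.
\end{equation}
In particular $m>0$. We also use the standard limits $w(-\infty)=1$ and
$w(+\infty)=0$.

For the SN density with $\xi=0$ and $\omega=1$, the function
$\psi=-f'/f$ satisfies
\begin{equation}\label{eq:psi}
\psi(z)=z-\alpha r(\alpha z),\qquad
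\psi'(z)=1+\alpha^2w(\alpha z),\qquad
\psi''(z)=-\alpha^3\zeta_3(\alpha z).
\end{equation}
Its unique zero is the mode $z^*$, which depends continuously on $\alpha$.

\subsection{Sign changes}

A function has \emph{at most $j$ sign changes} if $\mathbb R$ can be cut into
at most $j+1$ intervals on which it is alternately non-negative and
non-positive. The following is a form of Laguerre's rule of signs
\citep[see][]{karlin}. We include the classical proof because multiplicities
matter here.

\begin{lemma}[\textbf{Variation diminishing}]\label{lem:vd}
Let $\mu$ be piecewise continuous, of at most polynomial growth, and not
almost everywhere zero. If $\mu$ has at most $j$ sign changes, then
$\gamma_t*\mu$ has at most $j$ real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Up to a smooth positive factor, $\gamma_t*\mu$ equals
$I_\mu(c)=\int e^{cy/t-y^2/(2t)}\mu(y)\,dy$. If $\mu$ has constant sign there
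are no zeros. Otherwise let $y_*$ be a cut point. Then
$\tilde\mu(y)=(y-y_*)\mu(y)$ has at most $j-1$ sign changes, and
$(e^{-cy_*/t}I_\mu)'=t^{-1}e^{-cy_*/t}I_{\tilde\mu}$. The claim follows by
induction and Rolle's theorem.
\end{proof}

\section{Diagnostic model and notation}
\label{sec:model}

We use the decision model of \citet{depaula}. Group $k\in\{0,1\}$ has
prevalence $\pi_k>0$, density $f_k$ and distribution function $F_k$, with
parameters $(\xi_k,\omega_k,\alpha_k)$. \emph{We assume throughout that
$f_0\ne f_1$.} A false positive costs $\lambda_0>0$ and a false negative
costs $\lambda_1>0$. Declaring values above $c$ positive has risk
\[
R(c)=\lambda_1\pi_1F_1(c)+\lambda_0\pi_0\{1-F_0(c)\},
\]
with derivative
\[
\varphi(c)=\lambda_1\pi_1\{f_1(c)-\rho f_0(c)\},\qquad
\rho=\frac{\lambda_0\pi_0}{\lambda_1\pi_1}.
\]
A \emph{root} is a real zero of $\varphi$, and $Z$ is the number of roots
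counted with multiplicity. We write $\Lambda=f_1/f_0$ and $g=\log\Lambda$.

The ROC curve is $c\mapsto(1-F_0(c),1-F_1(c))$, and its slope is
$\Lambda(c)$. Its inflection points therefore correspond to the sign changes
of $g'$. It meets the interior of the chance line where $F_0(c)=F_1(c)$.

Two operations preserve $Z$ and the number of zeros of $g'$. Reflection
$c\mapsto-c$ reverses the signs of both shapes, and interchanging the groups
replaces $\rho$ by $1/\rho$.

\section{Roots of the cutoff equation under skew-normal distributions}
\label{sec:roots}

\subsection{Arbitrary costs and prevalences}

\begin{theorem}[\textbf{Four-root bound}]\label{thm:four}
Let $u_0\ne u_1$ belong to $\mathcal E$, with slants $\beta_0,\beta_1$. Then
$u_1-u_0$ has at most four real zeros, counted with multiplicity, and at most
three if $\beta_0\beta_1\le0$. In particular, for two SN densities and any
$\rho>0$ we have $Z\le4$, and $Z\le3$ if $\alpha_0\alpha_1\le0$.
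\end{theorem}

\begin{proof}
\emph{The case $\beta_0\beta_1\le0$.} The function $\log(u_1/u_0)$ has the
same zeros and multiplicities as $u_1-u_0$. Its third derivative is
\begin{equation}\label{eq:third}
\beta_1^3\zeta_3(\beta_1c+\tau_1)-\beta_0^3\zeta_3(\beta_0c+\tau_0).
\end{equation}
By~\eqref{eq:sampford} this never vanishes unless $\beta_0=\beta_1=0$, in
which case $\log(u_1/u_0)$ is a non-zero polynomial of degree at most two.
Rolle's theorem gives the bound.

\emph{The case $\beta_0\beta_1>0$.} After a reflection both slants are
positive. Write $u_k=\gamma_{t_k}*h_k$ as in~\eqref{eq:conv}, with truncation
points $y_k$, and label the functions so that $t_1\le t_0$.

If $t_1=t_0$, then $u_1-u_0=\gamma_{t_1}*(h_1-h_0)$. The function $h_1-h_0$
does not change sign to the left of $\max(y_0,y_1)$. To the right it has the
sign of a polynomial of degree at most two. It thus has at most three sign
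changes, and Lemma~\ref{lem:vd} gives at most three zeros.

If $t_1<t_0$, then $\tilde u_0=\gamma_{t_0-t_1}*h_0$ belongs to $\mathcal E$
and has positive slant, and
\begin{equation}\label{eq:deconv}
u_1-u_0=\gamma_{t_1}*\mu,\qquad \mu=h_1-\tilde u_0 .
\end{equation}
On $(-\infty,y_1]$ we have $\mu<0$. On $(y_1,\infty)$ the sign of $\mu$ is
that of $G=\log(h_1/\tilde u_0)$. There $G'''<0$ by~\eqref{eq:sampford}, so
$G$ has at most three zeros. Hence $\mu$ has at most four sign changes, and
Lemma~\ref{lem:vd} applies.
\end{proof}

\begin{remark}[Two consequences]
In the SN model the risk has at most two local minimisers on $\mathbb R$,
since each requires $\varphi$ to pass from negative to positive. Also, an
extended skew-normal law is determined within its family by its first four
moments. Indeed, for distinct densities $u_0,u_1\in\mathcal E$ there is a
non-zero polynomial $P$ of degree at most four with $P\cdot(u_1-u_0)\ge0$,
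so that $\int Pu_1>\int Pu_0$.
\end{remark}

\subsection{The Youden equation}

When $\rho=1$, both terms of $\mu$ in~\eqref{eq:deconv} are probability
densities. This removes one root.

\begin{theorem}[\textbf{Three-root bound for the Youden equation}]
\label{thm:youden}
For two SN densities and $\rho=1$ we have $Z\le3$.
\end{theorem}

\begin{proof}
Suppose $Z=4$, and follow the preceding proof with $u_k=f_k$. After reflecting
and relabelling, both shapes are positive, $t_1<t_0$, and $\mu$ has four sign
changes. Thus $G$ has exactly three zeros on $(\xi_1,\infty)$, with sign
pattern $+,-,+,-$.

Here $h_1$ is a half-normal density with some scale $s_1$, and $\tilde u_0$
is an SN density with some scale $s_0$ and shape $\tilde\alpha>0$. With
$z_k=(y-\xi_k)/s_k$,
\begin{equation}\label{eq:G}
G(y)=\log\frac{s_0}{s_1}+\frac{z_0^2-z_1^2}{2}
+\log\frac1{\Phi(\tilde\alpha z_0)},\qquad y>\xi_1 .
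\end{equation}
Since $G$ is eventually negative, $s_1\le s_0$. Between the first two zeros
there is a point with $G<0$ and $G'=0$. At that point
\[
\frac{z_0}{s_0}-\frac{z_1}{s_1}
=\frac{\tilde\alpha}{s_0}\,r(\tilde\alpha z_0)>0,
\]
so $z_0>(s_0/s_1)z_1\ge z_1>0$. All three terms of~\eqref{eq:G} are then
non-negative, which contradicts $G<0$.
\end{proof}

\subsection{Equal shapes}

\begin{proposition}[\textbf{Two-root bound for equal shapes}]\label{prop:equal}
For two SN densities with $\alpha_0=\alpha_1$, the function $g'$ has at most
one zero, counted with multiplicity. Hence $Z\le2$ for every $\rho$.
\end{proposition}

\begin{proof}
Let $\alpha$ be the common shape and put $x=\alpha z$.
By~\eqref{eq:sampford}, $-x<r$ and $r\zeta_3<rwm=w^2<w$, where all functions
are evaluated at $x$. Then~\eqref{eq:psi} gives
\[
\psi\psi''=-\alpha^2x\zeta_3+\alpha^4r\zeta_3
\le\alpha^2w+\alpha^4w^2<\psi'^2 .
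\]
The function $K=\psi'/\psi^2$ has derivative $(\psi\psi''-2\psi'^2)/\psi^3$.
It therefore decreases strictly as $z$ moves away from $z^*$ on either side.

With $z_k=(c-\xi_k)/\omega_k$,
\[
g'=\frac{\psi(z_0)}{\omega_0}-\frac{\psi(z_1)}{\omega_1},\qquad
g''=\frac{\psi'(z_0)}{\omega_0^2}-\frac{\psi'(z_1)}{\omega_1^2}.
\]
If $\omega_0=\omega_1$, then $z_0\ne z_1$ and $g'$ has no zero. Otherwise
assume $\omega_1>\omega_0$, and at a zero of $g'$ let
$s=\psi(z_0)/\omega_0=\psi(z_1)/\omega_1$. If $s=0$, then $z_0=z_1=z^*$ and
$g''>0$. If $s\ne0$, then $z_0$ and $z_1$ lie on the same side of $z^*$, with
$z_1$ farther away, so $g''=s^2\{K(z_0)-K(z_1)\}>0$. Thus $g''>0$ at every
zero of $g'$, and there can be only one.
\end{proof}

\subsection{Sharpness}

\begin{theorem}[\textbf{Attainment of the bounds}]\label{thm:sharp}
In the SN model the following hold.
\begin{enumerate}
\item For any shapes and $\rho=1$, some locations and scales give two simple
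roots if $\alpha_0=\alpha_1$, and three if $\alpha_0\ne\alpha_1$.
\item For any unequal shapes with $\alpha_0\alpha_1>0$, some locations,
scales and $\rho$ give four simple roots.
\item For every positive $\rho\ne1$, some pair of SN densities gives four
simple roots.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find the stated number of distinct roots. The upper bounds
then force them to be simple.

\emph{Part 1.} If the shapes differ, choose $(\xi_1,\omega_1)$ so that the
two laws have the same lower and upper quartiles. Then $F_1-F_0$ vanishes at
two points and at $\pm\infty$, and Rolle's theorem gives three roots. If the
shapes agree, take different scales and equal medians.

\emph{Part 2.} We may assume $0<\alpha_0<\alpha_1$. Start from $\xi_k=0$ and
$\omega_k=1$, so that $\Lambda(c)=\Phi(\alpha_1c)/\Phi(\alpha_0c)$. Then
$\Lambda(0)=\Lambda(+\infty)=1<\Lambda(1)$. Fix $\rho\in(1,\Lambda(1))$.
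There are three increasing points at which $\varphi$ has signs $-,+,-$. A
small increase of $\xi_1$ preserves these signs and makes
$\Lambda(+\infty)=\infty$, which supplies a fourth point with sign $+$. A
sufficiently small decrease of $\omega_1$ preserves the four signs and makes
$\Lambda(+\infty)=0$, which supplies a fifth point with sign $-$.

\emph{Part 3.} We may assume $\rho>1$. Let $f_0$ have location $0$, scale $1$
and shape $\alpha>0$. By~\eqref{eq:psi}, $\psi$ is increasing and strictly
concave. Choose $z^*<c_1<c_2$. The line that agrees with $\psi$ at $c_1$ and
$c_2$ has the form $(c-\xi)/s^2$, with $s>0$ and $\xi<c_1$. Let $h$ be the
half-normal density with origin $\xi$ and scale $s$, and let
$G=\log(h/f_0)$ on $(\xi,\infty)$. Then $G'=\psi(c)-(c-\xi)/s^2$. So $G$
decreases until $c_1$, increases until $c_2$, and then decreases to
$-\infty$. Put
\[
\eta=\tfrac12\bigl[G(c_1)+\min\{G(\xi+),G(c_2)\}\bigr].
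\]
The function $h-e^\eta f_0$ has signs $-,+,-,+,-$ at five increasing points
different from $\xi$. The same holds for $f_1-e^\eta f_0$ when $f_1$ is SN
with location $\xi$, scale $s$ and a sufficiently large shape.

It remains to show that $\eta$ takes every positive value. It is continuous
on the connected set of admissible $(\alpha,c_1,c_2)$, and
$G(c_1)<\eta<G(c_2)$. Take $c_1=1$, $c_2=2$ and let $\alpha\to\infty$. Then
$\xi\to0$, $s\to1$ and $G(c_1),G(c_2)\to0$, so $\eta\to0$.

Next fix $x>0$ and take $\alpha^2=x/r(x)$. Then $z^*=x/\alpha$ and
$\psi'(z^*)=1+xm(x)>1+x^2$. As $c_1,c_2\downarrow z^*$ we have $\xi\to z^*$
and $s^{-2}\to\psi'(z^*)$, so $h(c_1)\to2\phi(0)\psi'(z^*)^{1/2}$. Since
$f_0\le2\phi(0)$, it follows that $\liminf\eta\ge\frac12\log(1+x^2)$. Thus
$\eta$ is unbounded above, and the intermediate value theorem completes the
proof.
\end{proof}

\section{Shape of the skew-normal ROC curve}
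\label{sec:roc}

Theorem~\ref{thm:youden} and Rolle's theorem show that an SN ROC curve meets
the interior of the chance line at most twice. Counting inflection points
needs a further argument, because a function can have many turning points
while taking each value at most four times. We first extract an inequality
for $\log\Phi$ from Theorem~\ref{thm:four}.

\begin{proposition}[\textbf{A convexity property of $\log\Phi$}]\label{prop:chi}
The function $\chi=\zeta_3^{-1/3}$ is strictly convex on $\mathbb R$.
\end{proposition}

\begin{proof}
Suppose $\chi'(x_0)=\chi'(x_1)$ with $x_0\ne x_1$. Put
$\ell_k(c)=\log\Phi\bigl(\chi(x_k)c+x_k\bigr)$. Then
\[
\ell_k'''(0)=1,\qquad
\ell_k^{(4)}(0)=\zeta_4(x_k)\zeta_3(x_k)^{-4/3}=-3\chi'(x_k).
\]
Let $P_k$ be the second-order Taylor polynomial of $\ell_k$ at $0$. For large
$A$, both functions $u_k=\exp(\ell_k-P_k-Ac^2)$ belong to $\mathcal E$, and
$u_1-u_0$ vanishes to order at least five at $0$. By Theorem~\ref{thm:four},
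$u_0=u_1$. So $\ell_1-\ell_0$ is a polynomial. It tends to zero at $+\infty$,
hence vanishes identically, and setting $c=0$ gives $x_0=x_1$, a
contradiction.

Thus $\chi'$ is injective and continuous, hence strictly monotone. A positive
function on $\mathbb R$ cannot be strictly concave, so $\chi$ is strictly
convex.
\end{proof}

\begin{remark}[Relation to truncated normal skewness]
\citet{liu} prove that the skewness of a one-sided truncated normal law,
whose absolute value is $\zeta_3/(1+\zeta_2)^{3/2}$, is monotone in the
truncation point. Proposition~\ref{prop:chi} strengthens this. As a function
of $1+\zeta_2\in(0,1)$, the positive quantity $\zeta_3^{2/3}$ has derivative
$-2\chi'$ and is therefore strictly concave. Its ratio to $1+\zeta_2$ is
consequently strictly decreasing.
\end{remark}

\begin{theorem}[\textbf{Inflection points of the ROC curve}]\label{thm:infl}
For two SN densities, $g'$ has at most three distinct zeros. It has at most
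two if $\alpha_0\alpha_1\le0$, and at most one if $\alpha_0=\alpha_1$. For
each pair of shapes, the number of inflection points in Table~\ref{tab} is
attained.
\end{theorem}

\begin{proof}
The last two bounds follow from~\eqref{eq:third} and
Proposition~\ref{prop:equal}. In the remaining case we may assume
$0<\beta_0\le\beta_1$, where $\beta_k=\alpha_k/\omega_k$. Put
$x_k=\beta_k(c-\xi_k)$. Then
\[
g''=\omega_0^{-2}-\omega_1^{-2}+\beta_0^2w(x_0)-\beta_1^2w(x_1).
\]
By~\eqref{eq:third}, $g'''$ has the sign of
$\Delta=\chi(x_0)/\beta_0-\chi(x_1)/\beta_1$. By
Proposition~\ref{prop:chi}, $\Delta'=\chi'(x_0)-\chi'(x_1)$ has the sign of
$x_0-x_1$.

Suppose $\beta_0=\beta_1$. If $\xi_0=\xi_1$, then $g$ is a non-constant
polynomial of degree at most two. Otherwise $\Delta$ is strictly monotone, so
$g'''$ has at most one zero and $g'$ has at most three.

Suppose $\beta_0<\beta_1$. Then $\Delta$ increases strictly up to the point
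where $x_0=x_1$, is positive there, and decreases strictly afterwards. Hence
$g''$ is strictly decreasing, increasing and decreasing on three consecutive
intervals, of which the outer two may be absent. A zero of $g''$ in the first
interval requires $g''(-\infty)>0$, and a zero in the third requires
$g''(+\infty)<0$. These cannot both hold, because
\[
g''(+\infty)-g''(-\infty)=\beta_1^2-\beta_0^2>0 .
\]
So $g''$ has at most two distinct zeros, and $g'$ has at most three.

Finally, $g'$ changes sign between any two consecutive roots. Attainment
therefore follows from Theorem~\ref{thm:sharp}.
\end{proof}

\section{Skew-$t$ distributions with common degrees of freedom}
\label{sec:st}

\subsection{Reduction to a function of one variable}

A skew-$t$ (ST) variable with $\nu>0$ degrees of freedom is obtained by
dividing an SN variable of location zero by an independent
$(\chi^2_\nu/\nu)^{1/2}$ and adding a location. Mixing the identity
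$2\phi(z)\Phi(\alpha z)=2\int_{-\infty}^{\alpha z}\phi(z)\phi(y)\,dy$ shows
that, in the coordinate $z=(c-\xi)/(\omega\sqrt\nu)$, its density is
\begin{equation}\label{eq:st}
f(z;\alpha)=\frac\nu\pi\int_{-\infty}^{\alpha z}(1+z^2+y^2)^{-(\nu+2)/2}\,dy .
\end{equation}
Let $F(\cdot\,;\alpha)$ be the distribution function, and put
\[
\kappa=\nu+1,\quad \delta=\frac{\alpha}{\sqrt{1+\alpha^2}},\quad
x=z\sqrt{1+\alpha^2},\quad v=\sqrt{1+x^2},\quad p=\frac{\delta x}{v}.
\]
The substitution $y=\alpha z-vs$ gives
\begin{equation}\label{eq:M}
f(z;\alpha)=\frac\nu\pi\,v^{-\kappa}M(p),\qquad
M(p)=\int_0^\infty(1-2ps+s^2)^{-(\kappa+1)/2}\,ds .
\end{equation}
The function $M$ does not depend on $\alpha$. It is smooth on $[-1,1)$, with
$M,M'>0$. Integrating the $s$-derivative of
$(1-ps)(1-2ps+s^2)^{-(\kappa+1)/2}$ over $(0,\infty)$ yields
\[
(1-p^2)M'=\kappa pM+1 .
\]
Define
\[
N=1/M,\qquad L=M'/M,\qquad S=1-p^2,\qquad W=SL=N+\kappa p .
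\]
All four are positive on $(-1,1)$, and $S=W=0$ at $p=-1$. They satisfy
\begin{equation}\label{eq:ric}
SN'=-NW,\qquad SW'=\kappa S-NW,\qquad SL'=\kappa+(2p-N)L .
\end{equation}

\begin{lemma}[\textbf{Three inequalities}]\label{lem:E}
For every $\nu>0$, the following functions are positive on $(-1,1)$:
\begin{align*}
E_1&=\kappa S+(\kappa+2)pW,\\
E_2&=(\kappa+2)W(N+W)-\kappa^2S,\\
E_3&=W(N+W-p)-\nu S .
\end{align*}
\end{lemma}

\begin{proof}
Put $j=2+6/\kappa$, $X=N+\nu p=(N+\nu W)/\kappa$ and $Y=N+X=N+W-p$. Then
$X,Y>0$. Using~\eqref{eq:ric} and $\kappa p=W-N$, we find
\begin{align*}
SE_1'&=S\{(2\kappa+2)W-\kappa N\}-(\kappa+2)pNW,\\
SE_2'&=\kappa^2S(N+jW)-(\kappa+2)NW(N+3W),\\
SE_3'&=S(\nu N+2\nu W+2X)-NW(Y+2W).
\end{align*}
Add $NE_1$ to the first line. Substitute
$\kappa^2S=(\kappa+2)W(N+W)-E_2$ on the right of the second, and
$S=(WY-E_3)/\nu$ on the right of the third. This gives
\begin{align*}
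SE_1'+NE_1&=2(\kappa+1)SW,\\
SE_2'+(N+jW)E_2&=(\kappa+2)W^2\{(j-2)N+jW\},\\
\nu SE_3'+(\nu N+2\nu W+2X)E_3&=2WX(Y+\nu W).
\end{align*}
All coefficients and right-hand sides are positive on $(-1,1)$. Hence
$E_i'>0$ wherever $E_i\le0$ in that interval. Also $E_i(-1)=0$.

Suppose $E_i(p_0)\le0$ for some $p_0\in(-1,1)$. Since $E_i'(p_0)>0$, the
minimum of $E_i$ on $[-1,p_0]$ is negative and is attained at an interior
point. There $E_i'=0$, a contradiction.
\end{proof}

\subsection{Roots of the cutoff equation}

For a Student density, $f^{-2/(\nu+1)}$ is a quadratic. This power can
therefore take over the part played by $\log f$ in the skew-normal model.

\begin{theorem}[\textbf{Three-root bound for the skew-$t$ model}]\label{thm:st}
Let $\nu>0$. For an ST density $f$ with shape $\alpha$, the third derivative
of $f^{-2/(\nu+1)}$ has the sign of $-\alpha$ everywhere. Consequently, two
ST densities with common $\nu$ and $\alpha_0\alpha_1\le0$ have $Z\le3$ for
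every $\rho$. The bound is attained for every $\nu$ and every such pair of
unequal shapes.
\end{theorem}

\begin{proof}
By~\eqref{eq:M}, $f^{-2/\kappa}$ is a positive multiple of $v^2\Psi(p)$, where
$\Psi=N^{2/\kappa}$. We have $dv/dx=x/v$, $dp/dx=\delta v^{-3}$ and
$\delta^2v^{-2}=\delta^2-p^2$. Three differentiations give
\begin{equation}\label{eq:H3}
\frac{d^3}{dx^3}\{v^2\Psi(p)\}
=\delta v^{-5}\bigl[3(\Psi'-p\Psi'')+(\delta^2-p^2)\Psi'''\bigr].
\end{equation}
From~\eqref{eq:ric},
\[
\Psi'=-\frac2\kappa\Psi L,\qquad
S\Psi''=\frac{2(\kappa+2)}{\kappa^2}\Psi NL-2\Psi .
\]
Differentiating the second identity gives
\[
S\Psi'''+2(\Psi'-p\Psi'')
=\frac{2(\kappa+2)\Psi N}{\kappa^2S}
\Bigl[\kappa-L\Bigl(W+\frac{\kappa+2}{\kappa}N\Bigr)\Bigr].
\]
Together with $\kappa p=W-N$, these identities yield
\[
\Psi'-p\Psi''=-\frac{2\Psi N}{\kappa^2S^2}E_1,\qquad
3(\Psi'-p\Psi'')+S\Psi'''=-\frac{2(\kappa+1)\Psi N}{\kappa^3S^2}E_2 .
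\]
Both expressions are negative by Lemma~\ref{lem:E}. Thus the affine function
$d\mapsto3(\Psi'-p\Psi'')+d\,\Psi'''$ is negative at $d=0$ and at $d=S$. Since
$0\le\delta^2-p^2<S$, the bracket in~\eqref{eq:H3} is negative. This proves
the first claim.

The function
\begin{equation}\label{eq:Gst}
G=(\rho f_0)^{-2/\kappa}-f_1^{-2/\kappa}
\end{equation}
has the same signs, zeros and multiplicities as $\varphi$. If
$\alpha_0\alpha_1\le0$ and the shapes are not both zero, then $G'''$ never
vanishes, so $Z\le3$. If both are zero, $G$ is a non-zero polynomial of
degree at most two. Matching quartiles, as in Theorem~\ref{thm:sharp}, gives
three roots at $\rho=1$ whenever the shapes differ.
\end{proof}

\subsection{Crossings of the chance line}

The next result places no restriction on the signs of the shapes.

\begin{theorem}[\textbf{Convex transform order of the skew-$t$ family}]
\label{thm:convex}
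Fix $\nu>0$. If $\alpha_0<\alpha_1$, then
$F^{-1}\bigl(F(z;\alpha_0);\alpha_1\bigr)$ is strictly convex in $z$.
Consequently, the ROC curve of two distinct ST laws with common $\nu$ meets
the interior of the chance line at most twice. Two meetings are possible for
every pair of unequal shapes.
\end{theorem}

\begin{proof}
By~\eqref{eq:st}, $\partial_\alpha f(z;\alpha)=(\nu/\pi)zv^{-\nu-2}$. This is
dominated by a multiple of the integrable function $|z|(1+z^2)^{-(\nu+2)/2}$,
so
\[
\partial_\alpha F(z;\alpha)=-\frac{v^{-\nu}}{\pi(1+\alpha^2)} .
\]
The map $T_\alpha(z)=F^{-1}(F(z;\alpha_0);\alpha)$ is smooth in $(\alpha,z)$,
with $T_\alpha'>0$. It satisfies
\[
\partial_\alpha T_\alpha=V_\alpha(T_\alpha),\qquad
V_\alpha(z)=-\frac{\partial_\alpha F(z;\alpha)}{f(z;\alpha)}
=\frac{vN(p)}{\nu(1+\alpha^2)} .
\]
We claim that $V_\alpha''>0$. Differentiation gives
\[
\frac{d^2}{dx^2}\{vN(p)\}=v^{-3}\bigl[N-pN'+(\delta^2-p^2)N''\bigr].
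\]
The inequality $E_1>0$ implies $pL>-\kappa/(\kappa+2)>-1$. Hence,
by~\eqref{eq:ric} and Lemma~\ref{lem:E},
\[
N-pN'=N(1+pL)>0,\qquad N-pN'+SN''=\frac{NE_3}{S}>0 .
\]
The claim follows because $0\le\delta^2-p^2<S$.

Now $\partial_\alpha\log T_\alpha'=V_\alpha'(T_\alpha)$, and so
\[
\partial_\alpha\bigl(T_\alpha''/T_\alpha'\bigr)
=V_\alpha''(T_\alpha)\,T_\alpha'>0 .
\]
Since $T_{\alpha_0}$ is the identity, $T_{\alpha_1}''>0$.

Let $z_k=(c-\xi_k)/(\omega_k\sqrt\nu)$. The equation $F_0(c)=F_1(c)$ reads
$T_{\alpha_1}(z_0)=z_1$, where $z_1$ is affine in $z_0$. It therefore has at
most two solutions. The case $\alpha_0>\alpha_1$ is symmetric, and for equal
shapes the equation $z_0=z_1$ has at most one solution. Matching quartiles
gives two solutions when the shapes differ.
\end{proof}

\section{Uniqueness of the optimal cutoff without MLR}
\label{sec:unique}

Call $[a,b]$ a \emph{bracket} if $\varphi(a)<0<\varphi(b)$. This is the
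condition checked by \citet{depaula}. The root counts show when it is enough.

\begin{theorem}[\textbf{Uniqueness and non-degeneracy from a bracket}]
\label{thm:unique}
Let $[a,b]$ be a bracket, and assume one of the following:
\begin{enumerate}
\item both densities are SN and $\alpha_0=\alpha_1$;
\item both are SN, or both are ST with common $\nu$, and
$\alpha_1\le0\le\alpha_0$;
\item both are SN, $\rho=1$ and $\alpha_1\le\alpha_0$.
\end{enumerate}
Then $(a,b)$ contains exactly one root $c^*$. It satisfies $\varphi'(c^*)>0$
and is the unique minimiser of $R$ on $[a,b]$.

In the SN model these shape conditions are exact. If the shapes satisfy
neither $\alpha_0=\alpha_1$ nor $\alpha_1\le0\le\alpha_0$, then for some
locations, scales and $\rho$ there is a bracket containing two local
minimisers of $R$. If $\alpha_1>\alpha_0$, this occurs with $\rho=1$.
\end{theorem}

\begin{proof}
\emph{A tail comparison.} Write $\alpha^\pm=\max(\pm\alpha,0)$. For an SN
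density, $-2c^{-2}\log f_k(c)$ tends to
$A_k=\{1+(\alpha_k^+)^2\}/\omega_k^2$ as $c\to-\infty$ and to
$B_k=\{1+(\alpha_k^-)^2\}/\omega_k^2$ as $c\to+\infty$. If $\varphi<0$ near
$-\infty$ and $\varphi>0$ near $+\infty$, then $A_1\ge A_0$ and $B_1\le B_0$.
The ratio $A_k/B_k$ is a strictly increasing function of $\alpha_k$ alone.
Hence
\begin{equation}\label{eq:tails}
\varphi<0\text{ near }-\infty\ \text{ and }\ \varphi>0\text{ near }+\infty
\quad\Longrightarrow\quad\alpha_1\ge\alpha_0 .
\end{equation}

\emph{Sufficiency.} The number of roots in $(a,b)$, counted with
multiplicity, is odd. In each case it is at most three, so we only need to
exclude three. If the shapes are equal, then $Z\le2$, by
Proposition~\ref{prop:equal} in the SN model and by the proof of
Theorem~\ref{thm:st} in the ST model, where both shapes are then zero. Assume
from now on that they differ.

In case~2, let $G=g-\log\rho$ in the SN model, and let $G$ be given
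by~\eqref{eq:Gst} in the ST model. Then $G$ has the sign of $\varphi$, and
$G'''<0$ by~\eqref{eq:third} or Theorem~\ref{thm:st}. Suppose that
$c_1\le c_2\le c_3$ are three roots in $(a,b)$, listed with multiplicity. The
remainder formula for Hermite interpolation gives a point $y$ with
\[
G(b)=\tfrac16\,G'''(y)\,(b-c_1)(b-c_2)(b-c_3)<0,
\]
contrary to $\varphi(b)>0$.

In case~3, three roots in $(a,b)$ would leave none elsewhere, by
Theorem~\ref{thm:youden}. Then $\varphi<0$ on $(-\infty,a]$ and $\varphi>0$
on $[b,\infty)$. By~\eqref{eq:tails}, this contradicts $\alpha_1<\alpha_0$.

So there is one simple root $c^*$, with $R'<0$ on $[a,c^*)$ and $R'>0$ on
$(c^*,b]$.

\emph{Exactness.} If $\alpha_1>\alpha_0$, Theorem~\ref{thm:sharp} gives
exactly three simple roots at $\rho=1$. The sign pattern $+,-,+,-$ is
excluded by~\eqref{eq:tails} with the groups interchanged, so the pattern is
$-,+,-,+$. In the remaining case $\alpha_1<\alpha_0$ and
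$\alpha_0\alpha_1>0$. Theorem~\ref{thm:sharp} then gives four simple roots,
and the five alternating signs contain the block $-,+,-,+$. In both cases
this block provides a bracket with two local minimisers.
\end{proof}

\begin{remark}[Use in estimation]
The theorem is deterministic, so it applies to fitted densities as well as to
the true ones. Its hypotheses involve only the two shapes and two values of
$\varphi$. When they hold at the true parameter, they supply the uniqueness
that \citet{depaula} derive from MLR and the non-degeneracy that they assume.
Their assumption that the parameter estimator is asymptotically normal is
still needed for inference.
\end{remark}

\section{Conclusions}
\label{sec:concl}

Passing from two normal to two skew-normal populations raises the maximum
number of roots of the cutoff equation from two to four, and the maximum
number of ROC inflection points from one to three. A fourth root requires
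unequal shapes of the same sign and a cost--prevalence ratio different from
one. Theorem~\ref{thm:unique} turns these counts into an exact condition on
the shapes under which a bracket identifies the optimal cutoff.

\subsection*{Limitations and extensions}

The classification is complete for skew-normal pairs but not for skew-$t$
pairs. We have not determined the maximum number of roots when the degrees of
freedom are equal and $\alpha_0\alpha_1>0$. For unequal shapes and large $\nu$
it is at least four, by Theorem~\ref{thm:sharp} and the pointwise convergence
of ST densities to SN densities.

We have also not determined the maximum for unequal degrees of freedom. In
the limiting case used for the serological data of \citet{depaula}, where
$f_0$ is ST and $f_1$ is SN, the bound of four is false. To see this,
interchange the groups in the construction for Part~2 of
Theorem~\ref{thm:sharp}, so that $\varphi$ has signs $+,-,+,-,+$ at five
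points. Replace $f_0$ by the ST density with the same location, scale and
shape and a large $\nu$. The five signs persist, while the polynomial tails
of $f_0$ make $\varphi$ negative near $\pm\infty$. There are then at least
six roots and three local minimisers of the risk, so in that model the
endpoint check must be supplemented by a search for further roots.

\end{document}
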